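# An Elementary Proof of the 2-Approximation for Multiple Strip Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple Strip Packing (MSP) asks to distribute rectangles, without rotation or overlap, over $k$ strips of unit width so that the highest strip is as low as possible. Bougeret, Dutot, Jansen, Otte and Trystram proved that MSP has a polynomial-time algorithm with absolute ratio 2. Their proof and the later one by Jansen and Rau both rest on approximation schemes for two-dimensional packing. We give a short proof, with $k$ part of the input, whose only external ingredient is Steinberg's area condition for a single box. For $k\ge108$ the algorithm is Next Fit followed by First Fit. For $2\le k<108$ it includes an exhaustive search over a constant, though very large, number of objects.

**Key words:** multiple strip packing, approximation algorithm, absolute ratio

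## 1 Introduction

An instance of MSP consists of a number $k\in\mathbb N$ and a set $L=\{r_1,\dots,r_n\}$ of rectangles with rational widths $w_i\in(0,1]$ and heights $h_i\in(0,1]$. The rectangles have to be translated into $k$ copies of $[0,1]\times[0,\infty)$ so that their interiors are disjoint. The height of a packing is the greatest height reached in any strip, and $OPT(L)$ is its minimum. An algorithm has *absolute ratio* 2 if it always returns a packing of height at most $2\,OPT(L)$. We write $SIZE(L)$ for the total area of $L$, and $w_{\max}$ and $h_{\max}$ for its largest width and height.

**Known Results.** For one strip, ratio 2 follows from a theorem of Steinberg [12]. For MSP no smaller ratio is possible unless $\mathcal P=\mathcal{NP}$ (Zhuk [14]). Ye, Han and Zhang [13] reached $2+\varepsilon$ by balancing the area over the strips and applying Steinberg's algorithm to each.

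Ratio 2 is due to Bougeret et al. [2]. For bounded $k$ they use the approximation scheme for area maximization, which depends on the structural lemma of Bansal et al. [1]. For $k$ above roughly $10^4$ they use Caprara's two-dimensional bin packing algorithm [4]. The theorem also follows from the 2-approximations for two-dimensional bin packing [8, 9], but these depend on the same structural lemma. Jansen and Rau [10] found a different proof. They develop a scheme based on linear programming that packs a single strip within $1+\varepsilon$ times the optimum plus $h_{\max}$, and then cut this packing into pieces. For the scheduling variant, in which a job need not occupy adjacent processors, absolute ratios $7/3$ [3] and $9/4$ [6] have been obtained without approximation schemes.

**Our Results.** We reprove the ratio-2 theorem of [2] for all instances and all $k$. We quote Steinberg's theorem, as [2] and [10] do, and prove everything else. No linear program and no structural lemma as in [1] is needed. The gain is in the proof, and we claim no improvement on the running time of [10].

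The earlier proofs compute a nearly optimal packing in which thin, high rectangles are interleaved with wide, flat ones. We avoid this task. For bounded $k$ we set the thin rectangles aside and pack the others into $k-1$ strips, where the doubled height leaves ample room. Thin rectangles are then added to these strips according to area alone. The last strip receives slightly more than its share of the area, but all its rectangles are thin, so Next Fit can pack them. One situation with $k=2$ needs a short separate argument. The same Next Fit bound also settles large $k$.

Several ingredients are borrowed.

- The division into cases by $k$ follows [2].
- Harren and van Stee [8] also enumerate large items, hold one bin in reserve and add small items by area.
- Algorithm 2 and its use in Section 3.3 are a coarse, transposed form of Caprara's harmonic shelves [4], analysed with dual feasible functions [4, 7].
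- Lemma 3 uses the grouping of widths of Kenyon and Rémila [11], and a choice of threshold known from scheduling (see Chen and Miranda [5]).

**Organisation of the Paper.** Section 2 provides three lemmas. Section 3 applies them to $k\le2$, to $3\le k<108$ and to $k\ge108$, and ends with the main theorem.

## 2 Packing tools

A *square* is a container of size $1\times1$, and a *bin* is a container of width 1 and height 2. Thus a bin holds two squares.

**Theorem 1 (Steinberg [12]).** *A set $L$ of rectangles can be packed in polynomial time into a box of width $a$ and height $b$, provided that $w_{\max}\le a$, $h_{\max}\le b$ and*
$$2\,SIZE(L)\le ab-\max(2w_{\max}-a,0)\cdot\max(2h_{\max}-b,0).$$

We only need $a=1$ and $b=2$: *rectangles with sides at most 1 and total area at most 1 can be packed into one bin.*

### 2.1 Columns

**Algorithm 2**

1. Split the rectangles into three classes, with heights in $(0,\frac12]$, $(\frac12,\frac23]$ and $(\frac23,1]$. Sort each class by non-increasing width.
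2. Within each class, put the rectangles on top of each other in this order. Start a new column whenever the height would exceed 2.

The width $w(K)$ of a column $K$ is the width of its first rectangle. Define $f(h)=h$ for $h\le\frac23$ and $f(h)=h+\frac1{12}$ for $h>\frac23$.

**Lemma 1.** *For every non-decreasing function $g:(0,1]\to[0,1]$, the columns built from $L$ satisfy*
$$\sum_K g(w(K))\le 3g(w_{\max})+\frac23\sum_{r_i\in L} g(w_i)f(h_i).$$
*In particular, their total width is at most $3w_{\max}+\frac34SIZE(L)$.*

*Proof.* Suppose that column $K$ is followed by column $K'$ in the same class. In the first class, $K$ is higher than $\frac32$. In the second it contains three rectangles, and in the third it contains two. In each case $\sum_{r_i\in K}f(h_i)\ge\frac32$. Every rectangle of $K$ has width at least $w(K')$, so
$$g(w(K'))\le\frac23\sum_{r_i\in K}g(w_i)f(h_i).$$
Sum these inequalities and add $g(w_{\max})$ for the first column of each class. For the last claim take $g(w)=w$ and use $f(h)\le\frac98h$. ∎

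### 2.2 Thin rectangles

For the rest of Section 2 let $k\ge2$ and put $\varepsilon=\frac1{50k}$. A rectangle is *thin* if its width is at most $\varepsilon$, and *thick* otherwise.

**Lemma 2.** *Let $SIZE(L)\le k$. From a packing of the thick rectangles into $k-1$ bins we can compute a packing of $L$ into $k$ bins in polynomial time.*

*Proof.* Go through the thin rectangles. Assign each to one of the $k-1$ bins if the total area in that bin is then at most 1, and leave it over if there is no such bin. Repack by Theorem 1 every bin that has received a thin rectangle.

If something is left over, each of the $k-1$ bins holds area more than $1-\varepsilon$. The leftover area is then below $k-(k-1)(1-\varepsilon)<\frac{51}{50}$. By Lemma 1 the leftover rectangles form columns of total width at most $3\varepsilon+\frac34\cdot\frac{51}{50}<1$. These fit side by side into the last bin. ∎

### 2.3 Thick rectangles

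For fixed $k$ we glue the thick rectangles into a constant number of pieces and try all packings. Let $C=k\,(1/\varepsilon)^{1+20k/\varepsilon}$, an integer that depends only on $k$.

**Algorithm 3**

1. Number the thick rectangles so that $h_1\ge h_2\ge\cdots$, and put $h_i=0$ beyond the end of the list. Let $m$ be the least index with $h_m\le\frac1{40Cm}$, and let $\mu=\frac1{40Cm}$. Call the first $m-1$ rectangles *high* and the others *flat*.
2. Stack the flat rectangles by non-increasing width. Starting at the bottom, divide the stack into *blocks*, closing a block as soon as its height is at least $\mu$. Treat each block as one rectangle, as wide as its lowest member.
3. Search exhaustively for a packing into $k$ squares of all high rectangles and some of the blocks, such that the omitted blocks have total height at most $\frac1{10}$. Fail if there is none.

**Lemma 3.** *Let $k\ge2$ be fixed. On thick rectangles of total area at most $k$, Algorithm 3 runs in polynomial time. If the rectangles fit into $k$ squares, it packs them into $k$ squares except for a set $D$ of total height at most $\frac1{10}$.*

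*Proof.* The total height of the rectangles is at most $k/\varepsilon$. By the choice of $m$,
$$\frac k\varepsilon\ \ge\ \sum_{i<m}\frac1{40Ci}\ \ge\ \frac{\ln m}{40C}.$$
So $m$ and $1/\mu$ are bounded in terms of $k$. The same holds for the number of blocks, which is at most $k/(\varepsilon\mu)+1$. If a packing is pushed to the left and then down, every coordinate becomes a sum of widths or of heights of some of the packed objects. Hence Step 3 has only a constant number of candidates to test.

Now fix a packing of the thick rectangles into $k$ squares. We show that the packing sought in Step 3 exists. The high rectangles stay where they are. We first reserve fewer than $Cm$ rectangular *slots* between them, and then put the blocks into these slots.

*Reserving the slots.* Give a flat rectangle the *type* $\lfloor20y\rfloor$, where $y$ is the level of its lower edge in the stack of Step 2. There are at most $20k/\varepsilon$ types, and a rectangle of smaller type is at least as wide as one of larger type.

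Extend the horizontal edges of the high rectangles across their squares. This cuts the squares into at most $k+2(m-1)\le km$ slabs. Consider the horizontal lines in one slab, ignoring the finitely many that contain an edge of a rectangle. All of them cross the same high rectangles. Call two lines equivalent if they cross equally many flat rectangles of each type. A line crosses fewer than $1/\varepsilon$ rectangles, so there are at most $(1/\varepsilon)^{20k/\varepsilon}$ equivalence classes.

Divide the slab into horizontal bands, one for each class, whose height is the total height occupied by the lines of that class. Choose one line from each class. For each flat rectangle on this line, reserve a slot with the same horizontal extent and the full height of the band, and give it the type of that rectangle.

The slots overlap neither each other nor a high rectangle. Over all slabs there are at most $Cm-1$ of them. For each type, the slots have the same total height as the flat rectangles. Indeed, both totals equal the integral, over all lines, of the number of rectangles of that type on the line.

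*Filling the slots.* Imagine the slots stacked in order of increasing type. This stack and the stack of Step 2 have the same type at every level. Move each block that starts at a level $y\ge\frac1{20}$ to level $y-\frac1{20}$ of the stack of slots. The slot in which it now starts has type at most $\lfloor20y\rfloor-1$, and is therefore at least as wide as the block. Pack the block there unless it crosses the upper edge of that slot.

Every block has height less than $2\mu$. We have omitted the blocks that start below $\frac1{20}$, and at most one further block per slot. Their total height is at most
$$\Big(\frac1{20}+2\mu\Big)+2\mu(Cm-1)=\frac1{10}.\qquad∎$$

## 3 Absolute ratio two for MSP

We may assume $k<n$, since otherwise each rectangle gets its own strip. Given a guess $v$ for $OPT(L)$, reject it if $v<h_{\max}$ or $kv<SIZE(L)$. Otherwise divide all heights by $v$. It remains to solve the following task in polynomial time.

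> $(\ast)$ Given rectangles $L$ with sides at most 1 and $SIZE(L)\le k$, pack them into $k$ bins. Failure is allowed only if $L$ does not fit into $k$ squares.

To see that this suffices, let $q$ be the least common denominator of the original heights. Pushing a packing down shows that $OPT(L)$ is a multiple of $1/q$. Every guess $v\ge OPT(L)$ succeeds, and a successful guess gives a packing of height at most $2v$. Run a binary search over the multiples of $1/q$, keeping an unsuccessful lower end (initially 0) and a successful upper end (initially $\sum_ih_i$). After polynomially many steps we have a successful $v$ for which $v-1/q$ is unsuccessful. Then $v-1/q<OPT(L)$, and so $v\le OPT(L)$.

### 3.1 At most two strips

For $k=1$, Theorem 1 solves $(\ast)$. Let $k=2$, so that $\varepsilon=\frac1{100}$. If the thick rectangles have area at most 1, pack them into one bin by Theorem 1 and apply Lemma 2.

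Otherwise the thick rectangles have area more than 1 and the thin ones have area less than 1. Run Algorithm 3. If it fails, we are allowed to fail by Lemma 3. If not, we obtain two packed squares and a set $D$. As $SIZE(D)\le\frac1{10}$, the fuller square holds area more than $\frac9{20}$. Let $T$ be the set of thin rectangles higher than $\frac{19}{20}$.

*Case 1: $SIZE(T)\ge\frac35$.* Take rectangles from $T$ until their area reaches $\frac35$. Their total width is at most $\frac{20}{19}(\frac35+\varepsilon)<1$, so they fit side by side into a square. Put this square and the fuller square into the first bin, which then holds area more than 1. Theorem 1 packs all other rectangles into the second bin.

*Case 2: $SIZE(T)<\frac35$.* Put the two packed squares into the first bin. Stack $D$ in the second bin above level $\frac{19}{10}$. Below this level, place the rectangles of $T$ side by side.

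To pack the other thin rectangles, multiply their heights by $\frac{20}{19}$, which leaves them at most 1. Apply Algorithm 2 and scale back. This gives columns of height at most $\frac{19}{10}$, which we place next to $T$. By Lemma 1 the total width used is at most
$$\frac{20}{19}SIZE(T)+3\varepsilon+\frac34\cdot\frac{20}{19}\big(1-SIZE(T)\big)\ \le\ \frac{18}{19}+\frac3{100}\ <\ 1.$$

### 3.2 Few strips

Let $3\le k<108$. Run Algorithm 3 on the thick rectangles, again failing if it fails, and stack $D$ in one more square. Since $k+1\le2(k-1)$, these $k+1$ squares fit into $k-1$ bins. Lemma 2 completes the packing.

### 3.3 Many strips

Let $k\ge108$.

**Algorithm 4**

1. Arrange all of $L$ in columns by Algorithm 2.
2. Take the columns by non-increasing width. Put each into the first of the $k$ bins that has enough free width, and fail if there is none.

**Lemma 4.** *If $k\ge108$ and $L$ fits into $k$ squares, then Algorithm 4 does not fail.*

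*Proof.* Call a non-decreasing function $g:(0,1]\to[0,1]$ *dual feasible* if $\sum_j x_j\le1$ implies $\sum_j g(x_j)\le1$. Take such a function and a packing of $L$ into $k$ squares. Integration over all horizontal lines gives $\sum_i g(w_i)h_i\le k$. Every rectangle higher than $\frac23$ crosses the middle line of its square, so $\sum_{i:\,h_i>2/3}g(w_i)\le k$. Lemma 1 now yields
$$\sum_Kg(w(K))\ \le\ 3+\frac23\Big(k+\frac k{12}\Big)\ =\ 3+\frac{13}{18}k\ \le\ \frac34k.\tag{1}$$

Suppose that the algorithm fails at a column of width $t$. Then every bin contains columns of total width more than $1-t$, each of width at least $t$. If $t\le\frac14$, this contradicts (1) for $g(x)=x$.

So let $t>\frac14$. Put $g(x)=0$ for $x<t$. For $x\ge t$, let the first applicable line define
$$g(x)=\begin{cases}1&\text{if }x>1-t,\\ 1/2&\text{if }x>1/2,\\ 3/8&\text{if }x>1/3,\\ 1/4&\text{otherwise.}\end{cases}$$
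We call $g(x)$ the weight of $x$. This function is non-decreasing. To see that it is dual feasible, consider widths of at least $t$ with sum at most 1. There are at most three of them. A single one weighs at most 1. If there are two, neither exceeds $1-t$, so each weighs at most $\frac12$. If there are three, none exceeds $\frac12$ or $1-t$, and at most two exceed $\frac13$, so they weigh at most $\frac38+\frac38+\frac14=1$.

Now we weigh the bins. A bin with one column has weight 1, and a bin with three or more has weight at least $\frac34$. A bin with two columns, of widths $x\ge y$, also has weight at least $\frac34$ unless $x\le\frac12$ and $y\le\frac13$. In this exceptional case $x>1-t-y\ge1-2y\ge\frac13$, so the weight is at least $\frac58$.

At most one bin is exceptional. If there were two, the first column of the later bin would have width in $(\frac13,\frac12]$. When it was placed, the earlier bin contained only its own first column, of width at most $\frac12$, and would have accepted it.

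Together with the column that did not fit, the total weight is at least $\frac34k-\frac18+\frac14>\frac34k$. This contradicts (1). ∎

Sections 3.1 to 3.3 solve $(\ast)$ for every $k$. Algorithm 3 is called only for $k<108$, so a single polynomial bounds the running time for all $k$. We have proved the main theorem.

**Theorem 5.** *MSP has an algorithm with absolute ratio 2 whose running time is polynomial in the input length, where the number $k\in\mathbb N$ of strips is part of the input.*

## References

1. N. Bansal, A. Caprara, K. Jansen, L. Prädel, and M. Sviridenko. A structural lemma in 2-dimensional packing, and its implications on approximability. In *Proceedings of ISAAC 2009*, pages 77–86.
2. M. Bougeret, P.-F. Dutot, K. Jansen, C. Otte, and D. Trystram. Approximation algorithms for multiple strip packing. In *Proceedings of WAOA 2009*, pages 37–48.
3. M. Bougeret, P.-F. Dutot, D. Trystram, K. Jansen, and C. Robenek. Improved approximation algorithms for scheduling parallel jobs on identical clusters. *Theoretical Computer Science*, 600:70–85, 2015.
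4. A. Caprara. Packing 2-dimensional bins in harmony. In *Proceedings of FOCS 2002*, pages 490–499.
5. J. Chen and A. Miranda. A polynomial time approximation scheme for general multiprocessor job scheduling. *SIAM Journal on Computing*, 31(1):1–17, 2001.
6. B. Edler, K. Jansen, F. Ohnesorge, and L. Pirotton. Improved approximation algorithms for parallel task scheduling and multiple cluster scheduling. arXiv:2607.00878, 2026.
7. S. P. Fekete and J. Schepers. A general framework for bounds for higher-dimensional orthogonal packing problems. *Mathematical Methods of Operations Research*, 60:311–329, 2004.
8. R. Harren and R. van Stee. An absolute 2-approximation algorithm for two-dimensional bin packing. arXiv:0903.2265, 2009.
9. K. Jansen, L. Prädel, and U. M. Schwarz. A 2-approximation for 2D bin packing. Technical Report 0904, University of Kiel, 2009.
10. K. Jansen and M. Rau. Linear time algorithms for multiple cluster scheduling and multiple strip packing. arXiv:1902.03428, 2019.
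11. C. Kenyon and E. Rémila. A near-optimal solution to a two-dimensional cutting stock problem. *Mathematics of Operations Research*, 25:645–656, 2000.
12. A. Steinberg. A strip-packing algorithm with absolute performance bound 2. *SIAM Journal on Computing*, 26(2):401–409, 1997.
13. D. Ye, X. Han, and G. Zhang. On-line multiple-strip packing. In *Proceedings of COCOA 2009*.
14. S. N. Zhuk. Approximate algorithms to pack rectangles into several strips. *Discrete Mathematics and Applications*, 16(1):73–85, 2006.
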